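# When Is Overstocking Worth It? Learning to Price and Stock from the Edges of Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer who sees only sales can remove censoring by stocking more than any possible demand, at a constant cost per period. We determine when this is worth doing in contextual joint pricing and inventory control, by finding the minimax regret as a function of the noise law. The characterization is sharp up to logarithms for a class containing all bounded log-concave laws and all Beta laws, and one policy attains it without knowing the law. For Beta$(\alpha,\beta)$ noise and a demand curve that is $m$-smooth in the price and $d$ context variables, the regret is
$$\tilde\Theta\big(\sqrt T+T^{1-m/(\gamma m+d+1)}\big),\qquad \gamma=\min\{2,\alpha,1+\beta\}.$$
With uncensored demand, $1+\beta$ becomes $\beta$. Hence uniform noise permits rates below the known worst-case lower bounds, censoring can cost a polynomial factor, and for some laws every rate-optimal policy must overstock polynomially often.

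## 1 Introduction

Lost sales hide the upper part of the demand distribution. Han, Ding and Zhang [2026a] study a firm that sets prices and inventory under this feedback, when demand is a function of context and price plus bounded noise. Their algorithm avoids censoring by opening with a phase in which stock exceeds all demand. Their examples of noise are the uniform and truncated Gaussian laws. Their lower bound of $T^{(m+1)/(2m+1)}$, however, uses a specially constructed smooth density.

This paper asks: *for a given noise law, what is the optimal regret, and is it ever worth paying to see all of the demand?*

The answer has a simple interpretation. An ordinary round reveals the lower part of the noise and carries some information $\omega_-(\Delta)$ about a demand shift of size $\Delta$. At a $\Delta$-suboptimal price, it costs $\Delta$. An overstocked round also reveals the upper part, with information $\omega_+(\Delta)$, but costs a constant. So a regret of $\Delta$ buys information of order
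$$\Gamma(\Delta)=\omega_-(\Delta)+\Delta\,\omega_+(\Delta).$$
We prove that this function determines the minimax regret.

There are three difficulties. The firm does not know which part of the noise is informative, so it cannot fix an estimator in advance. It does not know the attainable accuracy, so it cannot fix an overstocking budget. Finally, it must learn inventory costs from residuals that are both censored and inexact.

| Paper | Context | Demand curve | Noise | Upper bound | Lower bound |
|---|---|---|---|---|---|
| Chen et al. [2024] | No | $m=2$ | worst case | $T^{3/5}$ | $T^{3/5}$ |
| Han et al. [2026a] | Yes | $K$ basis functions | worst case | $(KT)^{2/3}$ | N/A |
| Han et al. [2026a] | No | $m$-smooth | worst case | N/A | $T^{\frac{m+1}{2m+1}}$ |
| Han et al. [2026b] | Yes | $m=1$ | worst case | $T^{\frac{d+2}{d+3}}$ | matching |
| **This paper** | Yes | $m$-smooth | each regular law | $\sqrt T+\Psi_T(\Gamma)$ | matching |
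| **This paper** | Yes | $m$-smooth | uniform, truncated Gaussian | $\sqrt T+T^{\frac{d+1}{d+1+m}}$ | matching |

*Table 1: Regret without concavity, omitting logarithms. Regular laws and $\Psi_T$ are defined in Section 2.*

Our contributions are the following.

1. **Minimax regret for each noise law.** One policy has a regret bound in terms of $\Gamma$ for every bounded law, with adversarial contexts and inventory carry-over (Theorem 1). The bound is optimal for every regular law (Theorem 3).
2. **The cost of censoring.** Censoring can raise the minimax exponent, for example from $1/2$ to $2/3$ for a triangular density. We know of no earlier polynomial separation in the additive model.
3. **When to overstock.** Deliberate overstocking is unnecessary if the noise density is bounded. It is unavoidable if the density has a pole at its upper endpoint and the lower edge is sufficiently thin (Theorem 2 and Corollary 2).

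### 1.1 Related Work

**Dynamic pricing.** Wang et al. [2021] obtained the rate $T^{(m+1)/(2m+1)}$ for smooth demand. We use the same kind of bump construction, with a different information bound. Zhang et al. [2026] study censored pricing with adversarially given inventory.

**Inventory control.** A Bayesian newsvendor stocks more in order to learn [Ding et al., 2002]. Besbes and Muharremoglu [2013] compare censored and uncensored feedback without pricing and find at most a logarithmic difference in regret. Our treatment of carry-over is a simple form of the queueing argument of Huh and Rusmevichientong [2009], also used by Han et al. [2026a].

**Joint pricing and inventory control.** Chen et al. [2021, 2024] treat censored demand without contexts. Han et al. [2026b] give minimax rates with nonparametric contexts. They allow the noise law to vary with the context, which we do not. They calibrate demand by a visible low quantile, and our lower-tail mean is a variant of that idea. All these rates are worst-case over the noise.

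**Non-regular estimation and bandits.** Faster estimation under sharp-edged noise is classical [Ibragimov and Has'minskii, 1981], and adaptive procedures are known [Jirak et al., 2014; Kao et al., 2024]. Cowan and Katehakis [2015] study bandits with uniform rewards. Our tests are closest to those of Compton and Valiant [2025], who compare interval counts to test symmetry, building on Pensia et al. [2024]. We instead compare residuals from different regions. We also borrow confidence levels from Auer [2002], width counting from Russo and Van Roy [2013], and costly revealing actions from partial monitoring [Cesa-Bianchi et al., 2006].

**Notations.** We identify a law $P$ with its distribution function and write $P^{-1}(s)=\inf\{u:P(u)\ge s\}$. Vector norms are Euclidean, and tildes on $\mathcal O,\Omega,\Theta$ hide logarithms. Constants $c,C>0$ may change between lines and never depend on $T$ or $K$. In Section 4.1 they do not depend on the noise law either.

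## 2 Basic Setting

**Decision dynamics.** We use the model of Han et al. [2026a], with horizon $T\ge2$. In round $t$ the firm sees a context $x_t$ and its inventory $I_t$, where $I_1=0$. It chooses a price $p_t\in[p_{\min},p_{\max}]$, with $0<p_{\min}<p_{\max}$, and a stock level $y_t\ge I_t$.

Write $a_t=(x_t,p_t)$. Demand is $D_t=\lambda(a_t)+\epsilon_t$, where $\epsilon_t$ has mean zero and law $F$ and is independent of everything preceding it. The firm observes $o_t=\min\{D_t,y_t\}$, and $I_{t+1}=\rho(y_t-D_t)^+$ for some $\rho\in[0,1]$. Contexts may be adversarial in our upper bound and are i.i.d. uniform in our lower bounds.

**Full information benchmark.** With lost-sales cost $b\ge0$ and holding cost $h>0$, let
$$Q(a,y)=\mathbb E\big[p\min\{D,y\}-b(D-y)^+-h(y-D)^+\big].$$
The regret is $\mathcal R(T)=\sum_t[Q_t^*-Q(a_t,y_t)]$, where $Q_t^*=\max_{p,y}Q((x_t,p),y)$. For a law $P$, define
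$$\psi_P(p,z)=(b+p)z-(b+p+h)\int_{-\infty}^zP(u)\,du,\qquad \tau(p)=\frac{b+p}{b+p+h}.$$
Then $Q(a,\lambda(a)+z)=p\lambda(a)+\psi_F(p,z)$. The concave function $\psi_P(p,\cdot)$ is maximized at $P^{-1}(\tau(p))$, with value
$$\psi_P^*(p)=(b+p+h)\int_0^{\tau(p)}P^{-1}(s)\,ds.\tag{1}$$
Thus $y^*(a)=\lambda(a)+F^{-1}(\tau(p))$ is an optimal stock level. Put $\tau_0=\tau(p_{\min})$ and $\tau_1=\tau(p_{\max})$.

**Assumptions.** Let $\underline\epsilon$ and $\overline\epsilon$ be the endpoints of the support of $F$.

**Assumption 1.** Demand always lies in $[0,B]$ for a known $B\ge1$.

**Assumption 2.** For a constant $\nu\in(0,1]$ and all $a$, we have $\lambda(a)+\underline\epsilon\ge\rho(\overline\epsilon-\underline\epsilon+\nu)$.

Assumption 2 makes the benchmark's stock levels feasible. It adds nothing when $\rho=0$.

**Assumption 3.** The curve $\lambda$ lies in a known class $\Lambda$ with parameters $K$, $L\ge1$ and $r\ge0$. For each $\delta\in(0,1]$ there are a partition of the context-price space into at most $L\delta^{-r}$ cells and a feature map $\phi$ into $\mathbb R^K$, with $\|\phi\|\le L$ and first coordinate $1$. On each cell, each member of $\Lambda$ is uniformly within $\delta$ of some $\theta^\top\phi$ with $\|\theta\|\le L$.

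The basis-function model of Han et al. [2026a], with a constant function added, has $r=0$.

Our main example is the Hölder ball $\mathcal H(m,L)$ on $[0,1]^d\times[p_{\min},p_{\max}]$, with $m>0$ and $d\ge0$. Its members have derivatives up to order $k=\lceil m\rceil-1$ bounded by $L$, and those of order $k$ are $(m-k)$-Hölder with constant $L$. Taylor expansion on boxes of side of order $\delta^{1/m}$ gives Assumption 3, after enlarging $L$, with constant $K$ and $r=(d+1)/m$.

**Information moduli.** Let $\chi_-(s)=\sqrt{s\wedge\tau_0}$ and $\chi_+(s)=-\sqrt{1-s}$. Both are nondecreasing. Define
$$\omega_\pm(\Delta)=\sup_u\big[\chi_\pm(F(u+\Delta))-\chi_\pm(F(u))\big]^2,$$
$$\Gamma(\Delta)=\omega_-(\Delta)+\Delta\,\omega_+(\Delta),\qquad \Gamma^\circ(\Delta)=\omega_-(\Delta)+\omega_+(\Delta),$$
$$\Psi_T(\Gamma)=\sup_{0<\Delta\le1}\ \Delta\min\Big\{T,\ \frac{\Delta^{-r}}{\Gamma(\Delta)}\Big\}.$$

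Only the lower bounds need a shape condition, which is that of Csörgő and Révész [1978]. Call $F$ **regular** if it has a density $f$ that is positive and locally Lipschitz on $(\underline\epsilon,\overline\epsilon)$ and, for some $\kappa$,
$$F(1-F)\,|f'|\le\kappa f^2\quad\text{a.e.}\tag{2}$$
When $m>3$, we also require $f\in C^{\lceil m\rceil}$ on this open interval.

Log-concave densities satisfy (2) with $\kappa=1$, because $F$ and $1-F$ are then log-concave. Beta densities on $[0,1]$ satisfy it because $|f'|/f\le C/(u(1-u))$ and $F(1-F)\le Cu(1-u)f$.

**Lemma 1.** Let $0<\Delta\le1$.

1. For $0<v\le2B\Delta$, we have $\omega_\pm(v)\ge\big(\frac{v}{2B\Delta}\big)^2\omega_\pm(\Delta)$.
2. We have $\tau_0\big(\frac{\Delta}{4B}\big)^2\le\omega_\pm(\Delta)\le1$.
3. If $F$ is regular, the moduli change by at most constant factors when $\tau_0$ is replaced by another constant in $(0,1)$, or when $f$ is replaced by a density between $f/2$ and $2f$.

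*Proof.* The functions $\sqrt{\omega_\pm}$ are nondecreasing and subadditive. Hence $\omega_\pm(v)\ge(v/2v')^2\omega_\pm(v')$ for $v\le v'$. Together with monotonicity this gives part 1. Taking $v'=2B$ gives part 2.

For part 3, $\sqrt F$ is Lipschitz between any two interior quantiles. Changing the cap therefore changes $\sqrt{\omega_-}$ by $\mathcal O(\Delta)$, which part 2 absorbs. Changing the density multiplies the derivatives of $\sqrt F$ and $\sqrt{1-F}$ by factors in $[2^{-3/2},2^{3/2}]$. It also keeps the $\tau_0$-quantile between $F^{-1}(\tau_0/2)$ and $F^{-1}((1+\tau_0)/2)$. ∎

## 3 Algorithm Design

The policy keeps every demand curve whose residuals look identically distributed across regions. It prices and stocks optimistically. It also *probes*, meaning that it stocks $B$, with probability comparable to its current uncertainty.

**Centering.** Sales need not reveal mean demand, so we center at the lower-tail mean $M(P)=\tau_0^{-1}\int_0^{\tau_0}P^{-1}(s)\,ds$. This functional commutes with shifts. Computing the area between two distribution functions in both directions gives
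$$|M(P)-M(P')|\le\frac1{\tau_0}\int|P\wedge\tau_0-P'\wedge\tau_0|\,du\le\frac1{\tau_0}\int|P-P'|\,du.\tag{3}$$
Let $\mu^*=\lambda+M(F)$ and $\xi_t=D_t-\mu^*(a_t)$. The law $F_0$ of $\xi_t$ is supported in $[-B,B]$, has $M(F_0)=0$, and has the same moduli as $F$. Moreover,
$$Q(a,\mu^*(a)+z)=p\mu^*(a)+\psi_{F_0}(p,z)+bM(F).\tag{4}$$
A *candidate* is a $[0,B]$-valued function obtained by adding a constant in $[-B,B]$ to a member of $\Lambda$. In particular, $\mu^*$ is a candidate.

**Levels and test sets.** Put $\ell=\log(2KT)$ and $J=\lceil\frac12\log_2T\rceil$. For $0\le j\le J$, set
$$\Delta_j=2^{-j},\qquad \delta_j=\frac{\Delta_j}{C_0\sqrt{K\ell}},\qquad \zeta=C_1K\ell,\qquad \zeta_0=C_1\ell.$$
The constant $C_0$ is chosen large in terms of $L$ and $\tau_0$. Then $C_1$ is chosen large in terms of $C_0,L,B,r$.

Level $j$ uses the cells and features of Assumption 3 at accuracy $\delta_j$. Its *test sets* are the intersections of a cell with $\{\theta^\top\phi\ge0\}$, where $\theta$ ranges over a minimal $(\delta_j/L)$-net of the ball of radius $L_1=2L+6B$. There are at most $e^{CK\ell}$ test sets in all.

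Let $g$ be a difference of two candidates, $Z$ a cell, and $|s|\le B$. On $Z$, the function $g-s+3\delta_j$ is within $3\delta_j$ of $\theta^\top\phi$ for some net point $\theta$. Hence some test set $A$ satisfies
$$Z\cap\{g\ge s\}\subseteq A\subseteq Z\cap\{g\ge s-6\delta_j\}.\tag{5}$$

**Tests.** Each round is assigned a level. At the start of round $t$, let $S_j^-$ be the set of all past rounds of level $j$, and let $S_j^+$ be the probes among them. A *sample of type* $(j,\pm)$ is a nonempty set $\{s\in S_j^\pm:a_s\in A\}$, where $A$ is a test set of level $j$.

Let $\hat F_S^\mu$ be the empirical law of the residuals $o_s-\mu(a_s)$ for $s\in S$. A candidate $\mu$ *passes* if
$$\big\|\chi_\pm(\hat F_S^\mu)-\chi_\pm(\hat F_{S'}^\mu)\big\|_\infty\le\sqrt{\zeta/|S|}+\sqrt{\zeta/|S'|}\tag{6}$$
for all samples $S,S'$ of the same type $(j,\pm)$, and
$$|M(\hat F_S^\mu)|\le(2B/\tau_0)\sqrt{\zeta_0/|S|}\quad\text{for each nonempty }S=S_j^-.\tag{7}$$

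**Algorithm 1: Optimistic pricing and stocking with probes.** For $t=1,\dots,T$:

1. Let $\mathcal C_t$ be the set of candidates that have passed at all times up to $t$. Let $\overline\mu_t$ and $\underline\mu_t$ be its pointwise supremum and infimum. If $\mathcal C_t$ is empty, play $(p_{\min},B)$ from now on.
2. For $u$ in the grid $\mathcal U=\{-B+iB/T:0\le i<2T\}$, let $n_t(u)=|\{s<t:z_s>u\}|$ and
$$\tilde F_t(u)=\frac1{n_t(u)}\sum_{s<t:\,z_s>u}\mathbf 1\{o_s\le\underline\mu_s(a_s)+u\}-\sqrt{\frac{\zeta_0}{n_t(u)}},$$
with $\tilde F_t(u)=0$ if $n_t(u)=0$.
3. For $u<B$, let $\underline F_t(u)$ be the maximum of $0$ and the values $\tilde F_t(v)$ at grid points $v\le u$. For $u\ge B$, let $\underline F_t(u)=1$.
4. Observe $x_t$. Choose $p_t$ to maximize $p\,\overline\mu_t(x_t,p)+\psi^*_{\underline F_t}(p)$ to within $1/T$. Set
$$z_t=\underline F_t^{-1}(\tau(p_t)),\qquad \tilde y_t=\min\{B,\overline\mu_t(a_t)+z_t\}.$$
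5. Let $w_t=\overline\mu_t(a_t)-\underline\mu_t(a_t)$. The level $j_t$ is the largest $j\le J$ with $w_t\le B\Delta_j$.
6. With probability $\Delta_{j_t}$, probe by setting $\hat y_t=B$. Otherwise set $\hat y_t=\tilde y_t$. Stock $y_t=\max\{\hat y_t,I_t\}$.

The policy uses no information about $F$ beyond Assumption 1. We do not claim that Step 1 can be computed efficiently.

## 4 Regret Analysis

We first bound the regret of Algorithm 1 for every noise law, and then prove matching lower bounds for regular laws.

### 4.1 Upper Bound

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 satisfies
$$\mathbb E\mathcal R(T)\le C\ell^2\sqrt T+C\ell^{5+r/2}\,\Psi_T\big(K^{-2-r/2}\,\Gamma\big).$$
If the probes are omitted, the bound holds with $\omega_-$ in place of $\Gamma$. If demand is observed without censoring, a variant attains it with $\Gamma^\circ$ in place of $\Gamma$.

We split the regret into the costs of estimation, probing and carry-over:
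$$\mathcal R(T)=\underbrace{\sum_t[Q_t^*-Q(a_t,\tilde y_t)]}_{R_1}+\underbrace{\sum_t[Q(a_t,\tilde y_t)-Q(a_t,\hat y_t)]}_{R_2}+\underbrace{\sum_t[Q(a_t,\hat y_t)-Q(a_t,y_t)]}_{R_3}.$$
All three will be controlled through $W=\sum_t\Delta_{j_t}$.

Let $\hat F_S$ be the empirical law of the uncensored noises $\xi_s$ for $s\in S$. Let $\mathcal E$ be the event that the following hold at all times.

- **(E1)** Every sample $S$ of type $(j,\pm)$ has $\|\chi_\pm(\hat F_S)-\chi_\pm(F_0)\|_\infty\le\sqrt{\zeta/|S|}$.
- **(E2)** Every nonempty $S$ of the form $S_j^-$, or $\{s<t:z_s>u\}$ with $u\in\mathcal U$, has $\|\hat F_S-F_0\|_\infty\le\sqrt{\zeta_0/|S|}$.
- **(E3)** If a level-$j$ test set contains $n\ge8\zeta/\Delta_j$ rounds of $S_j^-$, at least $n\Delta_j/2$ of them are probes.

**Proposition 1.** We have $\mathbb P(\mathcal E)\ge1-1/T$. On $\mathcal E$, for every $t$,
$$\mu^*\in\mathcal C_t,\qquad \underline F_t\le F_0,\qquad \tilde y_t\ge y^*(a_t),$$
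and (E1) also holds with $\hat F_S^{\mu^*}$ in place of $\hat F_S$.

*Proof.* Membership of round $s$ in each set in (E1) and (E2) is decided before $\xi_s$ is drawn. The successively selected noises are therefore an initial segment of an i.i.d. sequence. The same holds for the coins in (E3). So it suffices to treat fixed sample sizes $n\le T$ and take a union bound.

For (E1), the quantile transform reduces to uniform variables. Suppose $\sqrt{\hat F(u)}>\sqrt u+\sqrt{\zeta/n}$ and $\hat F(u)=k/n$. Then $\hat F(u_k)\ge k/n$ at $u_k=(\sqrt{k/n}-\sqrt{\zeta/n})^2$. By Chernoff's bound and the Bernoulli inequality $\mathrm{kl}(s,s')\ge(\sqrt s-\sqrt{s'})^2$, this has probability at most $e^{-\zeta}$ for each $k$. Lower deviations and $\sqrt{1-\hat F}$ are handled in the same way, and capping at $\tau_0$ only reduces differences.

For (E2), use the inequality $\mathbb P(\|\hat F-F_0\|_\infty>s)\le2e^{-2ns^2}$ [Massart, 1990]. For (E3), the binomial lower tail is at most $e^{-n\Delta_j/8}\le e^{-\zeta}$. For large $C_1$, the total failure probability is at most $1/T$.

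We prove the remaining claims by induction on $t$. Let $q=F_0^{-1}(\tau_0)$. Each past round has $y_s\ge y^*(a_s)\ge\mu^*(a_s)+q$. Hence $\hat F_S^{\mu^*}\ge\hat F_S$ everywhere, with equality below $q$. At and above $q$ we have $F_0\wedge\tau_0=\tau_0$. It follows that $\hat F_S^{\mu^*}\wedge\tau_0$ lies pointwise between $\hat F_S\wedge\tau_0$ and $F_0\wedge\tau_0$.

This transfers (E1) to $\hat F_S^{\mu^*}$ for type $(j,-)$. For type $(j,+)$ there is no censoring. So $\mu^*$ satisfies (6), and by (3) and (E2) it satisfies (7).

If $z_s>u$, then either $y_s=B$ or $y_s>\underline\mu_s(a_s)+u$. In both cases $o_s$ may be replaced by $D_s$ in the indicator of Step 2. Therefore
$$\mathbf 1\{\xi_s\le u-w_s\}\le\mathbf 1\{o_s\le\underline\mu_s(a_s)+u\}\le\mathbf 1\{\xi_s\le u\}.\tag{8}$$
With (E2), this gives $\underline F_t\le F_0$. Thus $z_t\ge F_0^{-1}(\tau(p_t))$, and so $\tilde y_t\ge y^*(a_t)$. ∎

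The next proposition is where $\Gamma$ enters.

**Proposition 2.** On $\mathcal E$, let $\mu\in\mathcal C_t$ and $g=\mu-\mu^*$. Suppose the level-$j$ test sets $A,A'$ each contain at least $n$ rounds of $S_j^-$, and $\inf_Ag\ge\sup_{A'}g+v$ with $v>0$. Then
$$n\,[\omega_-(v)+\Delta_j\omega_+(v)]\le48\zeta.$$

*Proof.* Let $g_0=\sup_{A'}g$, and let $S,S'$ be the samples of type $(j,\pm)$ given by $A,A'$. For every $u$,
$$\hat F_S^\mu(u-g_0)\ge\hat F_S^{\mu^*}(u+v),\qquad \hat F_{S'}^\mu(u-g_0)\le\hat F_{S'}^{\mu^*}(u).$$
By (6) and Proposition 1,
$$\chi_\pm(F_0(u+v))-\chi_\pm(F_0(u))\le2\sqrt{\zeta/|S|}+2\sqrt{\zeta/|S'|}.$$
Thus $\min\{|S|,|S'|\}\,\omega_\pm(v)\le16\zeta$. The minus sign gives $n\omega_-(v)\le16\zeta$.

For the plus sign, either $n\Delta_j<8\zeta$, or (E3) gives at least $n\Delta_j/2$ probes in each set. Since $\omega_+\le1$, both cases yield $n\Delta_j\omega_+(v)\le32\zeta$. ∎

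**Proposition 3.** On $\mathcal E$, a level $j<J$ with $N$ cells is assigned to at most
$$C\ell/\Delta_j^2+CNK^2\ell^3/\Gamma(\Delta_j)$$
rounds.

*Proof.* Write $\Delta=\Delta_j$ and $\delta=\delta_j$. Fix a time $t$ with $n=|S_j^-|\ge1$, a candidate $\mu\in\mathcal C_t$, and $g=\mu-\mu^*$. The confidence sets are nested, so $|g(a_s)|\le w_s\le B\Delta$ for $s\in S_j^-$.

*Step 1: $g$ is nearly constant on the data.* Let $Z^*$ be a cell containing the most rounds of $S_j^-$, and let $\bar g$ be a median of $g(a_s)$ over those rounds. Put
$$X_s=(|g(a_s)-\bar g|-12\delta)^+\le2B\Delta.$$
Fix a cell $Z$ and $v\in(0,2B\Delta]$. Suppose $k\ge1$ rounds of $S_j^-$ in $Z$ have $g(a_s)\ge\bar g+12\delta+v$.

By (5), these rounds lie in a test set on which $g\ge\bar g+6\delta+v$. Applying (5) to $-g$ gives a second test set on which $g\le\bar g+6\delta$. It contains at least half the rounds of $Z^*$, hence at least $k/2$ rounds. Proposition 2 and Lemma 1(1) now give
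$$k\le\frac{C\zeta\Delta^2}{v^2\,\Gamma(\Delta)}.$$
Downward deviations obey the same bound. So the $i$-th largest $X_s^2$ in $Z$ is at most $C\zeta\Delta^2/(i\,\Gamma(\Delta))$. Summing over $i$,
$$\sum_{s\in S_j^-:\,a_s\in Z}X_s^2\le V:=\frac{CK\ell^2\Delta^2}{\Gamma(\Delta)}\quad\text{for every cell }Z.\tag{9}$$

*Step 2: the constant is small.* Both $\mu$ and $\mu^*$ satisfy (7). After a shift by $\bar g$, their residuals in round $s$ differ by $|g(a_s)-\bar g|$. By (3), (9) and Cauchy–Schwarz,
$$\tau_0|\bar g|\le4B\sqrt{\zeta_0/n}+12\delta+\sqrt{NV/n}.$$
For large $C_0$, this gives $|\bar g|\le\Delta/8$ once $n\ge n_0:=C(\ell+NV)/\Delta^2$. Call a level-$j$ round *late* if at least $n_0$ rounds of that level precede it.

*Step 3: each cell has few late rounds.* Let $\phi_1,\dots,\phi_k$ be the features of the late rounds in a cell $Z$, and put $\Sigma_i=\Delta^2\,\mathrm{Id}+\sum_{l<i}\phi_l\phi_l^\top$.

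Let $t$ be the $i$-th of these rounds. Since $j<J$, we have $w_t>\Delta/2$. Some $\mu\in\mathcal C_t$ therefore has $|g(a_t)|>\Delta/4$, and so $|g(a_t)-\bar g|>\Delta/8$. On $Z$, the function $g-\bar g$ is within $2\delta$ of some $\vartheta^\top\phi$ with $\|\vartheta\|\le L_1$. Using (9),
$$|\vartheta^\top\phi_i|\ge\Delta/16,\qquad \vartheta^\top\Sigma_i\vartheta\le L_1^2\Delta^2+2V+392k\delta^2.$$
Cauchy–Schwarz gives
$$\min\{1,\phi_i^\top\Sigma_i^{-1}\phi_i\}\ge\frac{\Delta^2}{256\,(L_1^2\Delta^2+2V+392k\delta^2)}.$$
The elliptical potential lemma [Abbasi-Yadkori et al., 2011, Lemma 11] states that the left sides sum to at most $2K\log(1+kL^2/\Delta^2)$. This is at most $C_2K\ell$, where $C_2$ depends only on $L$. Hence
$$k\le256\,C_2K\ell\,(L_1^2+2V/\Delta^2)+256\cdot392\,C_2\,k/C_0^2.$$
For large $C_0$ the last term is at most $k/2$. Since $\Gamma\le2$, we obtain $k\le CK^2\ell^3/\Gamma(\Delta)$. Summing over cells and adding the at most $n_0+1$ earlier rounds proves the claim. ∎

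**Proposition 4.** On $\mathcal E$, we have $R_1\le C\ell(\sqrt T+W)$.

*Proof.* Let $\eta_t=\int_{-B}^{z_t}(F_0-\underline F_t)\,du$. Proposition 1 gives $\overline\mu_t\ge\mu^*$ and $\psi_{\underline F_t}\ge\psi_{F_0}$. By (4) and the choice of $p_t$,
$$\begin{aligned}Q_t^*&\le p_t\overline\mu_t(a_t)+\psi_{\underline F_t}(p_t,z_t)+bM(F)+1/T\\&\le Q(a_t,\mu^*(a_t)+z_t)+C(w_t+\eta_t)+1/T.\end{aligned}$$
The function $Q(a_t,\cdot)$ is Lipschitz and decreases above $B$. Therefore $R_1\le1+C\sum_t(w_t+\eta_t)$.

Since $\underline F_t$ is constant between grid points and $F_0$ is monotone,
$$\eta_t\le\frac BT+\frac BT\sum_{u\in\mathcal U,\ u<z_t}\big(F_0(u)-\underline F_t(u)\big).$$
When $n_t(u)\ge1$, (8) and (E2) give
$$F_0(u)-\underline F_t(u)\le2\sqrt{\zeta_0/n_t(u)}+k(u)/n_t(u),$$
where $k(u)=|\{s\le T:u-w_s<\xi_s\le u\}|$.

Along the rounds with $z_t>u$, the count $n_t(u)$ takes the values $0,1,2,\dots$ in turn. The errors at $u$ therefore sum to at most $1+4\sqrt{\zeta_0T}+(1+\log T)k(u)$.

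Round $s$ contributes to $k(u)$ for at most $1+Tw_s/B$ grid points. Summing over the $2T$ grid points gives $\sum_t\eta_t\le C\ell(\sqrt T+\sum_tw_t)$. Finally, $\sum_tw_t\le BW$. ∎

**Proposition 5.** On $\mathcal E$, we have $R_3\le C(R_1+R_2)$.

*Proof.* Let $e_t=(y_t-\lambda(a_t)-\overline\epsilon)^+\le B$ be the stock that cannot sell in round $t$. Define $\hat e_t$ in the same way from $\hat y_t$. Each such unit costs $h$, so $h\sum_t\hat e_t\le R_1+R_2$.

We have $I_{t+1}\le\rho(e_t+\overline\epsilon-\underline\epsilon)$. Assumption 2 then gives
$$I_{t+1}-\lambda(a_{t+1})-\underline\epsilon\le(e_t-\nu)^+\le(1-\nu/B)e_t.$$
Consequently $e_{t+1}\le\hat e_{t+1}+(1-\nu/B)e_t$, and so $\sum_te_t\le(B/\nu)\sum_t\hat e_t$.

Since $\hat y_{t+1}\ge y^*(a_{t+1})\ge\lambda(a_{t+1})+\underline\epsilon$, the same display gives $0\le y_{t+1}-\hat y_{t+1}\le e_t$. Also $y_1=\hat y_1$. The claim follows because $Q$ is Lipschitz in $y$. ∎

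*Proof of Theorem 1.* Level $J$ contributes at most $\sqrt T$ to $W$. Every other level has at most $T$ rounds and satisfies Proposition 3 with $N\le C(K\ell)^{r/2}\Delta_j^{-r}$. So on $\mathcal E$,
$$W\le C\ell\sqrt T+C\ell^{4+r/2}\,\Psi_T(K^{-2-r/2}\Gamma).$$
Each probe changes profit by at most $C$, so $\mathbb E|R_2|\le C\,\mathbb EW$. The complement of $\mathcal E$ contributes $\mathcal O(1)$ to each expectation. Propositions 4 and 5 complete the bound.

Without probes, use only the minus sign in Proposition 2. Without censoring, set $o_t=D_t$, never probe, and take $S_j^+=S_j^-$. Proposition 2 then holds without the factor $\Delta_j$. In both cases (E3) is dropped and the rest of the proof is unchanged. ∎

### 4.2 Lower Bound

In this subsection $F$ is regular, $\Lambda=\mathcal H(m,L)$ and $r=(d+1)/m$. The constants $L$ and $B$ are taken large enough in terms of $F$ and the other fixed parameters. All instances satisfy Assumptions 1 and 2.

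Let $\bar z=F^{-1}((1+\tau_1)/2)$. Call round $t$ **overstocked** if $y_t>\lambda(a_t)+\bar z$, and let $O_T$ count such rounds. Each of them has regret at least
$$h\int_{F^{-1}(\tau_1)}^{\bar z}(F(u)-\tau_1)\,du>0.\tag{10}$$
Write $\ell_\Delta=\log(e/\Delta)$.

**Theorem 2.** There are $c,\Delta_0>0$ with the following property. For every $\Delta\in(0,\Delta_0]$, every $T$, and every policy, even one that knows $F$, some instance with noise law $F$ has
$$\mathbb E\mathcal R(T)\ge c\Delta\min\Big\{T,\frac{\Delta^{-r}}{\ell_\Delta\,\omega_-(\Delta)}\Big\}\qquad\text{or}\qquad \mathbb EO_T\ge\frac{c\,\Delta^{-r}}{\ell_\Delta\,\omega_+(\Delta)}.$$

**Theorem 3.** The minimax expected regret over instances with $\lambda\in\mathcal H(m,L)$ and noise density between $f/2$ and $2f$ is
$$\tilde\Theta\big(\sqrt T+\Psi_T(\Gamma)\big).$$
The lower bound $c\Psi_T(\Gamma)/\log T$ holds even if the noise law is known to be $F$. With uncensored demand, both statements hold with $\Gamma^\circ$ in place of $\Gamma$.

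We need two lemmas on the squared Hellinger distance $\mathsf H^2(P,P')=1-\int\sqrt{dP\,dP'}$.

**Lemma 2.** Let $\epsilon\sim F$. For small $\Delta$ and $0\le v\le\Delta$, the laws of $\min\{\epsilon,z\}$ and $\min\{\epsilon+v,z\}$ satisfy
$$\mathsf H^2\le C\ell_\Delta\big[\omega_-(\Delta)+\mathbf 1\{z>\bar z\}\,\omega_+(\Delta)\big].$$

*Proof.* Take $\Delta\le\min\{1,\bar z-F^{-1}(\tau_0)\}$. Let $\omega$ be the modulus $\omega_-(\Delta)$ computed with cap $F(\bar z)$. By Lemma 1, $c\Delta^2\le\omega\le C\omega_-(\Delta)$.

We first bound the integral of $(\sqrt{f(u)}-\sqrt{f(u-v)})^2$ over $u\le\bar z$. The half-line on which $F(u)\le4\omega$ contributes at most $8\omega$. Elsewhere, $\varrho=\sqrt{F(u-v)/F(u)}$ satisfies
$$0\le1-\varrho\le\sqrt{\omega/F(u)}\le1/2.$$
By (2), $|(\log f)'|\le C(\log F)'$ on $(\underline\epsilon,\bar z]$. Integrating from $u-v$ to $u$ gives $|1-\sqrt{f(u-v)/f(u)}|\le C(1-\varrho)$. The integrand is thus at most $C\omega f(u)/F(u)$, whose integral over $\{F>4\omega\}$ is at most $C\omega\ell_\Delta$.

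For $u>\bar z$, substitute $u'=u-v\ge F^{-1}(\tau_0)$. The mirror-image argument, with $1-F$ in place of $F$, bounds this part of the integral by $C\ell_\Delta\omega_+(\Delta)$. Adding the two parts and using data processing proves the case $z>\bar z$.

For $z\le\bar z$, data processing reduces the claim to $z=\bar z$. Only the first integral and the atom at $\bar z$ remain. The atom contributes at most
$$\Big(\sqrt{1-F(\bar z-v)}-\sqrt{1-F(\bar z)}\Big)^2\le C\Delta^2\le C\omega_-(\Delta).\qquad∎$$

The second lemma is an elementary form of adaptive Hellinger subadditivity; compare Foster et al. [2021].

**Lemma 3.** Suppose two sequential experiments $\mathbb P,\mathbb P'$ differ only in the conditional laws of their observations. Let $\mathsf H_t^2$ be the squared distance between these laws in round $t$, given the history and action. Then
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\tfrac18+128\,\mathbb E_{\mathbb P}\sum_t\mathsf H_t^2.$$

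*Proof.* Stop just before the first observation that would take $\sum_t\mathsf H_t^2$ above $s=1/128$. The stopped experiments have Hellinger affinity at least $1-s$. This follows by backward induction: with remaining budget $s'$, we have $(1-\mathsf H_t^2)(1-s'+\mathsf H_t^2)\ge1-s'$.

Their total variation distance is therefore at most $\sqrt{2s}=1/8$. For any event $A$, it follows that $\mathbb P(A)\le\mathbb P'(A)+1/8+\mathbb P(\text{stopped})$. Markov's inequality bounds the last term. ∎

*Proof of Theorem 2.* We begin with a curve under which all prices are equally profitable:
$$\lambda_0(p)=\frac{G_0-\psi_F^*(p)}p.$$
The constant $G_0$ is large enough for Assumption 2. By (1) and regularity, $\psi_F^*$ has a Lipschitz second derivative, and it is of class $C^{\lceil m\rceil}$ when $m>3$. So $\lambda_0\in\mathcal H(m,L/2)$ for large $L$.

Let $n=\lceil\Delta^{-1/m}\rceil\ge2$. Divide the contexts into $n^d$ equal boxes, indexed by $i$, and the prices into $n$ equal intervals, indexed by $k$. Let $\varphi_{ik}$ be a rescaled copy of a fixed smooth $[0,1]$-valued bump. It is supported inside cell $(i,k)$ and equals $1$ on the concentric cell with half the side lengths. For $v\in\{0,\dots,n\}^{n^d}$, set
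$$\lambda_v=\lambda_0+\Delta\sum_{i:\,v_i\ne0}\varphi_{iv_i}.$$
The supports are disjoint and $\Delta n^m\le2^m$, so these are admissible instances for large $L$ and $B$. Draw the $v_i$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,n\}$.

Abbreviate $\omega_\pm=\omega_\pm(\Delta)$. For a small constant $c_1$, define
$$T'=\min\Big\{T,\Big\lfloor\frac{c_1n^{d+1}}{\ell_\Delta\omega_-}\Big\rfloor\Big\},\qquad \bar O=\frac{c_1n^{d+1}}{\ell_\Delta\omega_+},\qquad \bar R=2^{-d-2}p_{\min}\Delta T'.$$
For small $\Delta_0$ we have $T'\ge1$. Regret is nonnegative in every round, so it suffices to count the first $T'$ rounds.

Fix a box $i$ and all coordinates of $v$ except $v_i$. Let $\mathbb P_k$ be the law of the experiment when $v_i=k$. Let $O_i$ be the expected number of overstocked rounds with context in box $i$ under $\mathbb P_0$.

The experiments $\mathbb P_0$ and $\mathbb P_k$ differ only in rounds played in cell $(i,k)$. Write $\mathsf H_{t,k}^2$ for their conditional squared distances. Lemma 2 gives
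$$\frac1n\sum_{k=1}^n\mathbb E_0\sum_{t\le T'}\mathsf H_{t,k}^2\le\frac{C\ell_\Delta}n\big(T'n^{-d}\omega_-+O_i\omega_+\big).$$

Suppose $O_i\le\bar On^{-d}$. The right side is then at most $2Cc_1$, which we make at most $2^{-10}$. By Lemma 3, the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_k)$ over $k$ is at most $1/4$.

The context $x_t$ falls in the central part of box $i$ with probability $(2n)^{-d}$, independently of the past. Given this event, the average over $k$ of $\mathbb P_k(p_t\in\text{interval }k)$ is at most $1/n+1/4\le3/4$. A price outside interval $k$ loses at least $p_{\min}\Delta$. Hence the expected regret in box $i$, averaged over $k\ge1$, is at least $\bar Rn^{-d}$.

Whether or not $O_i\le\bar On^{-d}$, box $i$ therefore contributes at least $n^{-d}/2$ to the prior average of $\mathbb E\mathcal R(T)/\bar R+\mathbb EO_T/\bar O$. Summing over boxes, some $v$ makes this quantity at least $1/2$. For that $v$, either $\mathbb E\mathcal R(T)\ge\bar R/4$ or $\mathbb EO_T\ge\bar O/4$. ∎

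*Proof of Theorem 3.* The upper bounds follow from Theorem 1 and Lemma 1(3).

By (10) and Theorem 2, for each $\Delta\le\Delta_0$ the worst-case regret is at least
$$\frac c{\ell_\Delta}\,\Delta\min\Big\{T,\frac{\Delta^{-r}}{\Gamma(\Delta)}\Big\}.$$
Values $\Delta<1/T$ and $\Delta>\Delta_0$ contribute only $\mathcal O(1)$ to $\Psi_T(\Gamma)$, while the bound at $\Delta_0$ is at least a positive constant. This proves the lower bound $c\Psi_T(\Gamma)/\log T$.

Without censoring, Lemma 2 bounds every round in cell $(i,k)$ by $C\ell_\Delta\Gamma^\circ(\Delta)$. Define $T'$ with $\Gamma^\circ$ in place of $\omega_-$. The same proof then needs no condition on $O_i$ and gives $c\Psi_T(\Gamma^\circ)/\log T$.

It remains to prove the $\sqrt T$ bound. Let $\Phi$ be smooth and supported on two compact intervals. The first lies in $(\underline\epsilon,F^{-1}(\tau_0))$, and $\Phi$ integrates to $1$ there. The second lies in $(F^{-1}(\tau_1),\overline\epsilon)$, and $\Phi$ integrates to $-1$ there.

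Take $\sigma=c/\sqrt T$ with $c$ small. Then $F\pm\sigma\Phi$ are mean-zero laws with densities between $f/2$ and $2f$. Their squared Hellinger distance is $\mathcal O(\sigma^2)$, so their $T$-fold products are within $1/2$ in total variation.

Both laws have the same critical quantiles as $F$. Under $\lambda_0$, the best profit at price $p$ is therefore $G_0\mp\sigma(b+p+h)$. The regrets in round $t$ are at least $\sigma(p_t-p_{\min})$ and $\sigma(p_{\max}-p_t)$, respectively. The two expected cumulative regrets thus sum to at least $\sigma T(p_{\max}-p_{\min})/2$, even if demand is fully observed. ∎

## 5 Rates for Specific Noise Laws

We now evaluate the bounds analytically. We report no simulations.

### 5.1 Dependence on the Edges

Say that a regular law has **edge exponents** $\alpha,\beta>0$ if
$$f(u)\asymp(u-\underline\epsilon)^{\alpha-1}(\overline\epsilon-u)^{\beta-1}.$$
Centered Beta$(\alpha,\beta)$ laws are examples. Uniform and truncated Gaussian laws have $\alpha=\beta=1$.

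**Corollary 1.** For such a law, the minimax regret in Theorem 3 is $\tilde\Theta(T^{e(\gamma)})$, where
$$e(\gamma)=\max\Big\{\frac12,\ 1-\frac1{\gamma+r}\Big\},\qquad \gamma=\min\{2,\alpha,1+\beta\}.$$
With uncensored demand it is $\tilde\Theta(T^{e(\gamma^\circ)})$, where $\gamma^\circ=\min\{2,\alpha,\beta\}$.

*Proof.* Below the $\tau_0$-quantile, $(\sqrt F)'\asymp(u-\underline\epsilon)^{\alpha/2-1}$. On the whole support, $(-\sqrt{1-F})'\asymp(u-\underline\epsilon)^{\alpha-1}(\overline\epsilon-u)^{\beta/2-1}$. Integrating over intervals of length $\Delta$ gives
$$\omega_-\asymp\Delta^{\min\{2,\alpha\}},\qquad \omega_+\asymp\Delta^{\min\{2,2\alpha,\beta\}}.$$
Thus $\Gamma\asymp\Delta^\gamma$ and $\Gamma^\circ\asymp\Delta^{\gamma^\circ}$. Finally, $\sup_{\Delta\le1}\min\{T\Delta,\Delta^{1-\gamma-r}\}=T^{(1-1/(\gamma+r))^+}$. ∎

| Noise law | Sales observed | Demand observed |
|---|---|---|
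| Beta$(2,2)$ | $T^{2/3}$ | $T^{2/3}$ |
| Uniform, truncated Gaussian | $T^{1/2}$ | $T^{1/2}$ |
| Beta$(1,2)$, a decreasing triangle | $T^{1/2}$ | $T^{1/2}$ |
| Beta$(2,1)$, its mirror image | $T^{2/3}$ | $T^{1/2}$ |
| Beta$(2,\frac12)$ | $T^{3/5}$ | $T^{1/2}$ |

*Table 2: Minimax regret, up to logarithms, for Lipschitz demand without contexts.*

**Corollary 2.** In the setting of Theorem 3:

1. Algorithm 1 remains optimal up to logarithms without its probes if $f$ is bounded, or if the edge exponents satisfy $1+\beta\ge\min\{2,\alpha\}$.
2. Suppose $1+\beta<\min\{2,\alpha\}$ and $\beta+r\ge1$. Any policy with regret $\tilde{\mathcal O}(T^{e(\gamma)})$ uniformly over instances with noise $F$ has $\mathbb EO_T=\tilde\Omega(T^{e(\gamma)})$ on one of them.

*Proof.* If $f$ is bounded, then $\Delta\omega_+(\Delta)\le\|f\|_\infty\Delta^2\le C\omega_-(\Delta)$. The exponent condition in part 1 also gives $\Delta\omega_+\le C\omega_-$. In both cases $\Gamma\asymp\omega_-$, and Theorem 1 applies.

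For part 2, we have $\gamma=1+\beta$, $\omega_+\asymp\Delta^\beta$ and $e(\gamma)=(\beta+r)/(\gamma+r)$. Apply Theorem 2 with $\Delta=T^{-1/(\gamma+r)}\log^kT$. Since $\min\{2,\alpha\}>\gamma$, its first alternative gives regret at least $cT^{e(\gamma)}\log^kT$ for large $T$. This is impossible when the constant $k$ is large. The second alternative gives $\mathbb EO_T\ge c\Delta^{-r-\beta}/\ell_\Delta=\tilde\Omega(T^{e(\gamma)})$. ∎

In the second case, an optimal policy must spend an amount comparable to its entire regret on overstocking.

### 5.2 Dependence on the Dimension $K$

In the basis-function model, $r=0$. Suppose $\Gamma(\Delta)\ge c\Delta^\gamma$ with $1\le\gamma\le2$. Since $\min\{T\Delta,K^2\Delta^{1-\gamma}\}\le K^{2/\gamma}T^{1-1/\gamma}$, Theorem 1 gives
$$\mathbb E\mathcal R(T)=\tilde{\mathcal O}\big(\sqrt T+K^{2/\gamma}T^{1-1/\gamma}\big)$$
without any concavity assumption. By Lemma 1(2), $\gamma=2$ is always allowed. For uniform noise the bound is $\tilde{\mathcal O}(\sqrt T+K^2)$. We do not claim that this power of $K$ is optimal.

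## 6 Conclusion

For regular noise, the minimax regret of learning to price and stock is determined by $\omega_-(\Delta)+\Delta\,\omega_+(\Delta)$, together with a $\sqrt T$ term for learning the noise law. Information in the lower tail comes with ordinary sales, while information in the upper tail is discounted by the cost of revealing it. This identifies when censoring changes the regret exponent and when overstocking is necessary.

Three questions remain open: whether an efficient policy attains these rates, what the rates are for densities with interior jumps or poles, and how they change under strongly concave profit.
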